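# The Price of Maximum Likelihood in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Mallows' model, Kemeny's rule returns a most likely ranking, but not necessarily one of minimum error, i.e., of minimum expected Kendall-tau distance to the truth. We ask by what factor the two errors can differ, and determine this *price of maximum likelihood* up to constants. For $m$ candidates and any fixed noise level, the worst-case price is $\Theta(m^{2/3})$ for two complete votes, $\Theta(m)$ for every fixed number of three or more votes, and $\Theta(m^2/\log m)$ in general. In the last case, the unique most likely ranking can be expected to get almost all pairs wrong, while another ranking makes only $O(\log m)$ expected mistakes. If the majority relation is acyclic, the price is $O(m^{2/3})$ at every noise level and for any number of complete or incomplete votes. For this case we also find the tight dependence on the noise and on the smallest majority margin.

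**Categories and Subject Descriptors:** I.2.11 [Distributed AI]: Multiagent systems

**Keywords:** Social choice theory, Kemeny's rule, Mallows' model

## 1. INTRODUCTION

When reviewers rank proposals or crowd workers rank images, their votes can be treated as noisy evidence about a true ranking. The classical way to combine such evidence is to output the ranking that explains it best. Under Mallows' noise model [14] this is Kemeny's rule [17].

De Weerdt, Gerding and Stein [4] argue that one should instead minimise the *error*, which is the expected number of wrongly ordered pairs given the votes. They separate the two objectives on examples with three candidates, and observe a gap of about half an inversion in experiments with six. This leaves open how much is at stake. If Kemeny's rule were always within a constant factor of the minimum error, likelihood would remain a safe proxy. One might hope for this at least when the majority relation has no cycles, since the rule then agrees with every pairwise majority.

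We therefore study the ratio between the error of a most likely ranking and the minimum error, which we call the *price of maximum likelihood*. Our contributions are as follows. (i) For acyclic majorities, we show that the worst-case price is $\Theta(\min\{m,1+1/\delta\}^{2/3})$, where $\delta$ is the smallest margin multiplied by the log-odds of the noise model. (ii) We show that two complete votes already give $\Theta(m^{2/3})$. (iii) We show that a third vote raises the price to $\Theta(m)$, where it stays for every fixed number of votes. (iv) With no limit on the number of votes, we show that the price is $\Theta(m^2/\log m)$. It follows from (i) that local Kemenisation can increase the error by an unbounded factor, which corrects a claim in [4].

Section 2 sets out the model. Section 3 treats acyclic majorities, and Section 4 allows cycles. We compare with earlier work in Section 5 and close in Section 6.

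## 2. MODEL

We use the model of [4]. There are $m\ge2$ candidates and a profile $D$ of $n$ votes. Each vote is a linear order on a subset of the candidates, and it is *complete* if it contains all of them. For a ranking $\sigma$, we write $\sigma(a)$ for the position of $a$, and $\sigma[t]$ for the set of its first $t$ candidates. The Kendall-tau distance $K(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently.

The *margin* $w(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. The *majority relation* has an arc $a\to b$ whenever $w(a,b)>0$. The *cost* of a ranking is the sum of the margins of the arcs it violates. Up to an additive constant, this is its total number of disagreements with the votes.

For a noise parameter $p\in(\frac12,1)$, let $\varphi=(1-p)/p$ and $\beta=\ln(1/\varphi)$. With a uniform prior, the true ranking has the posterior distribution
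$$\Pr(\tau\mid D)\propto\varphi^{\mathrm{cost}(\tau)}.\tag{1}$$
Probabilities and expectations refer to this distribution unless stated otherwise. The most likely rankings are those of minimum cost, which are the *Kemeny rankings*. The error of a ranking is $\mathrm{err}(\sigma)=\mathbb E\,K(\sigma,\tau)$, and $\mathrm{OPT}=\min_\sigma\mathrm{err}(\sigma)$.

**DEFINITION 1.** *The* price *of a profile is the largest value of $\mathrm{err}(\pi)/\mathrm{OPT}$ over its Kemeny rankings $\pi$.*

A single complete vote has price 1. Indeed, exchanging two candidates that $\tau$ orders against the vote lowers the cost, so the vote is more likely right than wrong on every pair.

We need three standard tools. First, Diaconis and Graham [5] proved that
$$K(\sigma,\tau)\le\sum_a|\sigma(a)-\tau(a)|\le2K(\sigma,\tau).\tag{2}$$
The middle term equals $2\sum_t|\sigma[t]\setminus\tau[t]|$. Writing $d_\sigma(t)=\mathbb E|\sigma[t]\setminus\tau[t]|$, we obtain
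$$\sum_t d_\sigma(t)\le\mathrm{err}(\sigma)\le2\sum_t d_\sigma(t).\tag{3}$$

Second, for $0<z<1$, let $M_h(z)$ be the sum of $z^{\text{number of inversions}}$ over all orders of $h$ items. Then $M_h(z)=\prod_{i\le h}\frac{1-z^i}{1-z}$. With $\gamma(z)=\prod_{i\ge1}(1-z^i)>0$, this gives
$$\gamma(z)(1-z)^{-h}\le M_h(z)\le(1-z)^{-h}.\tag{4}$$

Third, we can *pad* a profile of $n$ complete votes by appending a new candidate to every vote. By (1), the posterior order of the old candidates is unchanged, and the number of candidates below the new one is a truncated geometric variable with ratio $\varphi^n$. The Kemeny rankings are the old ones with the new candidate appended. Appending it to any ranking raises the error by at most $\varphi^n/(1-\varphi^n)$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3. ACYCLIC MAJORITIES

We say that a ranking $\pi$ *has margin at least* $g$ if $w(a,b)\ge g$ whenever $a\succ_\pi b$. If the majority relation is acyclic, the Kemeny rankings are exactly those with margin at least 0. For an integer $g\ge0$, define
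$$\delta=g\beta,\qquad\Lambda=\min\{m,\,1+1/\delta\},$$
with $\Lambda=m$ when $g=0$. After an example, we show that the worst-case price is of order $\Lambda^{2/3}$.

### 3.1 Majority vs. Error

*Local Kemenisation* [6] repeatedly swaps adjacent candidates that are ordered against the majority. Theorem 3 of [4] states that each such swap lowers the error, which would give price 1 whenever $g\ge1$. However, its proof computes the posterior probability of $a\succ b$ from the votes on that pair alone, whereas the other pairs matter too.

**EXAMPLE 1.** *Let $p=2/3$. Take one vote $a\succ b$, two votes $b\succ c$ and two votes $c\succ a$.*

| ranking | $abc$ | $acb$ | $cab$ | $bac$ | $bca$ | $cba$ |
|---|---|---|---|---|---|---|
| $21\times$ posterior | 4 | 1 | 4 | 2 | 8 | 2 |

*The majority prefers $a$ to $b$, but $\Pr(a\succ b)=3/7$. Changing $bac$ to $abc$ therefore raises the error by $1/7$.*

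This profile has a cycle. Section 3.3 shows that far larger losses occur without one.

### 3.2 Upper Bound

We show that if the truth is typically far from $\pi$, then it must also fluctuate, so that no ranking is very close to it. All constants in this subsection are absolute.

Let $\pi$ have margin at least $g$, and fix $1\le k<m$. Define a random word $\omega\in\{0,1\}^m$ with exactly $k$ ones by setting $\omega_t=1$ when the candidate in position $t$ of $\tau$ belongs to $\pi[k]$. This word has the following property.

> (E) If $i<j$, then exchanging a 0 in position $i$ with a 1 in position $j$ multiplies the probability of a word by at least $e^{\delta(j-i)}$.

For $j=i+1$ this follows from (1), by swapping the two candidates. In general, the exchange is a sequence of $j-i$ adjacent moves $01\to10$.

We write
$$\rho_t=\mathbb E\omega_t,\qquad H_t=\omega_1+\dots+\omega_t,\qquad F_t=\mathbb E|H_t-\mathbb EH_t|.$$
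By (E), the density $\rho_t$ is non-increasing. The main step is to bound $F_t$ from below where the density changes slowly.

**LEMMA 1.** *Let $J$ be an interval of $W$ positions on which $r\le\rho_t\le\min\{2r,\frac12\}$. If $z=(rW)^{1/3}\ge600$, then $\sum_{t\in J}F_t\ge cWz$.*

PROOF. Let $\ell=\lceil W/z\rceil$. Then $\ell\le2W/z$, $r\ell\ge z^2$ and $\ell\ge2z^2$. Call $s$ a *centre* if $s-\ell$ and $s+\ell$ lie in $J$. There are at least $W/2$ centres. For a centre $s$, let
$$N_-=H_s-H_{s-\ell},\qquad N_+=H_{s+\ell}-H_s,$$
$$\kappa_s=\mathbb E(N_--N_+)\ge0,\qquad f_s=F_{s-\ell}+2F_s+F_{s+\ell}.$$

Let $\psi:\mathbb R\to[0,1]$ be non-decreasing. For $i\le s<j$, property (E) gives
$$\mathbb E[\omega_i(1-\omega_j)\psi(H_s)]\ge\mathbb E[(1-\omega_i)\omega_j\psi(H_s+1)].$$
Sum this over $s-\ell<i\le s<j\le s+\ell$, and subtract $\mathbb E[(\ell-N_-)N_+\psi(H_s)]$ from both sides. The result is
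$$\mathbb E\big[(\ell-N_-)N_+(\psi(H_s+1)-\psi(H_s))\big]\le\ell\,\mathbb E[(N_--N_+)\psi(H_s)]\le\ell(\kappa_s+f_s).\tag{5}$$

The decrements $\rho_t-\rho_{t+1}$ within $J$ add up to at most $r$, and each is counted at most $\ell^2$ times in $\sum_s\kappa_s$. Hence $\sum_s\kappa_s\le\ell^2r\le4Wz$, and at least $W/4$ centres have $\kappa_s\le16z$. We claim that each of these has $f_s\ge\varepsilon z$, where $\varepsilon=1/2200$.

Suppose not. By Markov's inequality, with probability at least $\frac12$,
$$|H_{s-\ell}-\mathbb EH_{s-\ell}|+2|H_s-\mathbb EH_s|+|H_{s+\ell}-\mathbb EH_{s+\ell}|\le2\varepsilon z.$$
On this event $N_+\ge z^2/2$ and $\ell-N_-\ge\ell/4$. Let $\psi$ rise linearly from 0 at $\mathbb EH_s-2\varepsilon z$ to 1 at $\mathbb EH_s+2\varepsilon z+1$. Then (5) yields
$$\frac{\ell z^2}{16(4\varepsilon z+1)}\le17\ell z.$$
This says $z\le1088\varepsilon z+272$, which is false for $z\ge600$. The claim follows, and so $4\sum_{t\in J}F_t\ge\sum_sf_s\ge\varepsilon Wz/4$. □

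Next we locate a suitable interval near $k$. Let $u=d_\pi(k)=k-\mathbb EH_k$, the expected number of ones after position $k$.

**LEMMA 2.** *We have $u\le12\Lambda$. If $u\le\frac12$, then $F_k\ge u$. If $u>\frac12$, then $k$ lies in an interval on which the average of $F_t$ is at least $c(u^2/\Lambda)^{1/3}$.*

PROOF. Reversing the word and exchanging zeros with ones preserves (E) and $u$. It replaces $k$ by $m-k$ and $F_t$ by $F_{m-t}$. Since $\rho_k\ge\rho_{k+1}$, we may therefore assume that $\rho_{k+1}\le\frac12$.

We first show that, for $1\le h\le m-k$,
$$h\rho_{k+h}\le2\Lambda e^{-h/(2\Lambda)}.\tag{6}$$
This is immediate if $\Lambda=m$. Otherwise, note that $\omega_{k+h}=1$ forces at least $h/2$ zeros among the first $k+\lfloor h/2\rfloor$ positions. By (E),
$$\frac h2\rho_{k+h}\le\sum_{i\le k+h/2}\Pr(\omega_i=0,\ \omega_{k+h}=1)\le\frac{e^{-\delta h/2}}{1-e^{-\delta}}\le\Lambda e^{-h/(2\Lambda)}.$$

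Let $a=\max_hh\rho_{k+h}$, so that $a\le2\Lambda$. For $h\le\Lambda$ we use $\rho_{k+h}\le\sqrt{a/h}$. For $h>\Lambda$, the geometric mean of the bounds $h\rho_{k+h}\le a$ and (6) gives $\rho_{k+h}\le\sqrt{2a/\Lambda}\,e^{-h/(4\Lambda)}$. Summing,
$$u=\sum_h\rho_{k+h}\le8\sqrt{a\Lambda}\le12\Lambda.\tag{7}$$

If $u\le\frac12$, then the non-negative integer $k-H_k$ is zero with probability at least $\frac12$. Hence $F_k=2\mathbb E(H_k-\mathbb EH_k)^+\ge u$.

Now let $u>\frac12$. By (7), it suffices to find an interval with average at least $ca^{1/3}$.

Suppose that $a\ge2\cdot600^3$, and let $h$ attain the maximum defining $a$. On the positions from $k+\lceil h/2\rceil$ to $k+h$, monotonicity and maximality give $a/h\le\rho_t\le2a/h$. Lemma 1 applies to these positions with $r=a/h$ and $rW\ge a/2$. They make up at least a quarter of $[k,k+h]$, so this interval works.

Suppose instead that $a<2\cdot600^3$. For $t\ge k$, the sequence $T_t=k-\mathbb EH_t$ falls from $u$ to 0 in steps of at most $\frac12$. Let $t_0\ge k$ be the first position with $T_t\le\frac34$, and let $t_1>t_0$ be the first with $T_t<\frac14$. Since $H_t$ is an integer, $F_t\ge\frac14$ on $[t_0,t_1)$. If $t_0>k$, then
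$$\frac12<\sum_{t=t_0}^{t_1}\rho_t\le2(t_1-t_0)\frac a{t_0-k}.$$
So in any case $t_0-k\le4a(t_1-t_0)$. The average over $[k,t_1)$ is thus at least $1/(4+16a)$, which suffices because $a$ is bounded. □

**THEOREM 1.** *For any profile of complete or incomplete votes, a ranking $\pi$ with margin at least $g\ge0$ satisfies $\mathrm{err}(\pi)\le C\Lambda^{2/3}\,\mathrm{OPT}$, where $C$ is absolute.*

PROOF. Let $\sigma$ be optimal. For every $k$, the variable $H_t=|\pi[k]\cap\tau[t]|$ differs from the constant $|\pi[k]\cap\sigma[t]|$ by at most $|\sigma[t]\setminus\tau[t]|$. Hence $F_t\le2d_\sigma(t)$, whichever $k$ defines the word.

By Lemma 2 and (3), the terms $d_\pi(k)\le\frac12$ add up to at most $2\,\mathrm{OPT}$.

For $x\ge\frac12$, let $\nu(x)$ be the number of $k$ with $d_\pi(k)>x$. Each such $k$ lies in an interval on which $d_\sigma$ averages at least $c(x^2/\Lambda)^{1/3}$. A minimal subfamily of these intervals that covers all such $k$ covers no position more than twice. By (3),
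$$\nu(x)\le C\Lambda^{1/3}x^{-2/3}\,\mathrm{OPT}.$$
The terms $d_\pi(k)>\frac12$ therefore add up to
$$\tfrac12\nu(\tfrac12)+\int_{1/2}^{12\Lambda}\nu(x)\,dx\le C\Lambda^{2/3}\,\mathrm{OPT}.$$
Applying (3) to $\pi$ completes the proof. □

### 3.3 Lower Bound

The matching example has two kinds of agents. They agree on the order within each of two groups of candidates, but interleave the groups differently. The posterior then concentrates around an interleaving that is far from one of the two votes.

**LEMMA 3.** *Fix $\zeta_0\in(0,1)$, and let the integer $L$ be large enough in terms of $\zeta_0$. Suppose that $\zeta=\varphi^{2h}\le\zeta_0$ and $\delta L^3\le\frac12$. Then there are rankings $\pi,\pi'$ of at most $4L^3$ candidates such that, for $h+g$ copies of $\pi$ and $h$ copies of $\pi'$,*
$$\mathrm{err}(\pi)\ge L^6/7\qquad\text{and}\qquad\mathrm{OPT}\le CL^4.$$
*The constant $C$ depends only on $\zeta_0$.*

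PROOF. *Construction.* Let $\lambda=1/(2L)$. Divide the indices $1,\dots,L^3$ into $L$ blocks, with $i$ in block $j(i)=\lceil i/L^2\rceil$. Under an auxiliary distribution $Q$, let $G_1,\dots,G_{L^3}$ be independent geometric variables on $\{0,1,\dots\}$ with ratios
$$\theta_i=\tfrac14e^{\delta i+\lambda j(i)}\in[\tfrac14,\tfrac e4].$$
Their means lie in $[\frac13,3]$. Put $S_i=G_1+\dots+G_i$, $\mu_i=\mathbb E_QS_i$, $b_j=\lfloor\mu_{jL^2}\rfloor$ and $Z_j=b_j-S_{jL^2}$.

The candidates are $x_1,\dots,x_{L^3-1}$ and $y_1,\dots,y_{b_L}$. Both votes order each group by index. In $\pi$, every $x$ precedes every $y$. In $\pi'$, exactly $b_{j(i)}$ of the $y$'s precede $x_i$.

*The posterior.* A ranking $\tau$ is specified by the order of the $x$'s, the order of the $y$'s, and the numbers $G_i$ of $y$'s in the $L^3$ gaps around the $x$'s, subject to $Z_L=0$. Let $I$ be its number of inversions within the two groups. Let $v$ be the number of pairs $(x_i,y_t)$ with $t>b_{j(i)}$ and $y_t\succ_\tau x_i$. The votes agree on exactly the pairs within a group and the pairs $(x_i,y_t)$ with $t>b_{j(i)}$. Hence
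$$\Pr(\tau\mid D)\propto\zeta^{I+v}e^{-\delta K(\pi,\tau)}=(\zeta e^{-\delta})^I\,\zeta^v\exp\Big(-\delta\sum_{i<L^3}S_i\Big).$$

Extend $Q$ by drawing the two internal orders independently, with weight $(\zeta e^{-\delta})^I$. Summation by parts shows that, on the event $Z_L=0$,
$$\prod_i\theta_i^{G_i}\propto\exp\Big(-\delta\sum_{i<L^3}S_i+\lambda\sum_{j<L}Z_j\Big).$$
So the posterior has density $\mathbf 1[Z_L=0]\,e^{-\Phi}/\Xi$ with respect to $Q$, where $\Xi$ is a normalising constant and
$$\Phi=\lambda\sum_{j<L}Z_j+v\ln(1/\zeta).$$

Exchanging two inverted candidates of the same group never increases $v$, because the sets $\{y_t:t>b_{j(i)}\}$ are nested. When both groups are sorted, $x_{jL^2}$ contributes $(-Z_j)^+$ to $v$. Thus $v\ge\sum_{j<L}(-Z_j)^+$ for every ranking. For large $L$ we have $\ln(1/\zeta)\ge2\lambda$, and therefore
$$\Phi\ge\lambda\sum_j|Z_j|\ge0.\tag{8}$$

*The normalising constant.* We claim that $\Xi\ge e^{-CL}$. Let $V$ be the sum of the $G_i$ in one block. Under $Q$ it has variance $\Theta(L^2)$, and it is log-concave and hence unimodal. By the Berry–Esseen theorem, each of the two intervals $\mathbb E_QV\pm[2L,3L]$ has probability at least $c$, and so contains an integer of probability at least $c/L$. By unimodality, every integer within $2L$ of the mean has probability at least $c/L$.

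It follows that the event that $0\le Z_j<L$ for all $j<L$ and $Z_L=0$ has $Q$-probability at least $L^{L-1}(c/L)^L$. Independently, consider the event that $\{x_1,\dots,x_{jL^2}\}$ and $\{y_1,\dots,y_{b_j}\}$ are initial segments of the internal orders for all $j<L$. By (4), it has probability at least $\gamma(\zeta_0)^{2L}$. When both events occur, $v=0$ and $\Phi\le L/2$. This proves the claim.

*Concentration.* By the claim and Jensen's inequality, every random variable $\Psi$ satisfies
$$\mathbb E\Psi\le CL+\ln\mathbb E_Q\big[\mathbf 1[Z_L=0]\,e^{\Psi-\Phi}\big].\tag{9}$$
We apply this three times, each time using (8).

1. Taking $\Psi=\lambda\sum_j|Z_j|$ gives $\mathbb E\sum_j|Z_j|\le CL^2$.
2. Let $\Delta_j$ be the average, over $i$ in block $j$, of $|(S_i-\mu_i)-(S_{(j-1)L^2}-\mu_{(j-1)L^2})|$. The $\Delta_j$ are independent under $Q$. Also $\mathbb E_Qe^{\pm(G_i-\mathbb E_QG_i)/L}\le e^{C/L^2}$, so $\mathbb E_Qe^{\Delta_j/L}\le C$ by convexity. Taking $\Psi=\sum_j\Delta_j/L$ gives $\mathbb E\sum_j\Delta_j\le CL^2$.
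3. By (4), $\mathbb E_Q\zeta_0^{-I/2}\le(1-\sqrt{\zeta_0})^{-4L^3}$. Taking $\Psi=\frac12I\ln(1/\zeta_0)$ gives $\mathbb EI\le CL^3$.

The first two bounds imply $\mathbb E\sum_i|S_i-\lfloor\mu_i\rfloor|\le CL^4$.

*The errors.* Let $\sigma$ sort both groups and place $\lfloor\mu_i\rfloor$ of the $y$'s before $x_i$. Let $\tau^\circ$ have the interleaving pattern of $\sigma$ and the internal orders of $\tau$. Then $K(\tau,\tau^\circ)=\sum_i|S_i-\lfloor\mu_i\rfloor|$. Consecutive members of a group are at most four positions apart in $\sigma$, so (2) gives $K(\tau^\circ,\sigma)\le8I$. Hence $\mathrm{err}(\sigma)\le CL^4$. Finally,
$$\mathrm{err}(\pi)\ge K(\pi,\sigma)-\mathrm{err}(\sigma)\ge\sum_{i<L^3}\lfloor i/3\rfloor-CL^4\ge L^6/7.\qquad\square$$

**THEOREM 2.**

1. *For all $m$, $p$ and $g\ge0$, the worst-case price over profiles that admit a ranking with margin at least $g$ is $\Theta(\Lambda^{2/3})$, with absolute constants. The lower bound needs only complete votes.*
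2. *For fixed $p$, the worst-case price of two complete votes is $\Theta(m^{2/3})$.*

PROOF. In part 1, every Kemeny ranking has margin at least $g$. In part 2, the majority relation is acyclic. So both upper bounds follow from Theorem 1.

For the lower bounds we may assume that $\Lambda$ is large, as the price is always at least 1. Let $L=\lfloor(\Lambda/4)^{1/3}\rfloor$, so that $4L^3\le m$ and $\delta L^3\le\frac12$. The ranking $\pi$ of Lemma 3 has margin at least $g$.

For part 1, take $\zeta_0=\frac12$ and choose $h$ with $\zeta\le1/m$. Padding to $m$ candidates adds at most 2 to OPT. For part 2, take $g=0$, $h=1$ and $\zeta_0=\varphi^2$. Padding then adds $O(m)=O(L^3)$. In both cases the price is $\Omega(L^2)$. □

When $g\ge1$, the ranking $\pi$ is the unique Kemeny ranking, and local Kemenisation reaches it from every starting point. Applied to an optimal ranking, local Kemenisation can therefore multiply the error by $\Omega(\Lambda^{2/3})$. For $g=1$ and $\beta\le1/m$, this is $\Omega(m^{2/3})$.

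## 4. CYCLIC MAJORITIES

With cycles, the posterior can have two distant peaks, of which the higher carries almost no mass. In this section $p$ is fixed, and constants may depend on it.

### 4.1 A Fixed Number of Agents

We start from two small profiles in which each candidate has a *size*. The *sized cost* of a ranking counts each violated arc with its margin multiplied by the sizes of its two ends.

**LEMMA 4.** *For $n\in\{3,4\}$ and $g=n-2$, there is a profile of $n$ complete votes on at most six sized candidates with the following properties.*

1. *Exactly two rankings minimise the sized cost. They are $PR$ and $RP$, for strings $P$ and $R$ of at least two candidates each.*
2. *Every consecutive pair in either ranking has margin $g$.*
3. *In $g$ of the votes, the last candidate of $P$ immediately precedes the first of $R$. In $g$ other votes, the last of $R$ immediately precedes the first of $P$.*

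PROOF. For $n=3$, take the votes $abcde$, $cdeab$, $ebdac$, with sizes $2,2,5,1,5$ for $a,\dots,e$. Let $P=ab$ and $R=cde$. Every arc has margin 1, and $PR$ and $RP$ both cost 22.

The arc $c\to e$ costs 25, so every minimiser respects it. The cycles $ace$, $bce$ and $abd$ share no other arc, and cost at least 10, 10 and 2 respectively. Equality requires that $c\succ d\succ e$ and $a\succ b$, that neither $a$ nor $b$ lies between $c$ and $e$, and that only one of $b\to d$ and $d\to a$ is violated. This leaves only $PR$ and $RP$.

For $n=4$, take the votes $abcdef$, $efcdab$, $bcdefa$, $fadebc$, with sizes $1,2,1,1,2,1$. Let $P=abc$ and $R=def$. The majority relation is the cycle $a\to b\to\dots\to f\to a$ with margins 2, and its cheapest arcs are $c\to d$ and $f\to a$.

In both cases, properties 2 and 3 can be read off the votes. □

**THEOREM 3.** *For fixed $p$ and fixed $n\ge3$, the worst-case price of $n$ votes is $\Theta(m)$. The lower bound holds with complete votes and a unique Kemeny ranking.*

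PROOF. *Upper bound.* Fix $\sigma$ and $0<t<m$. Swapping positions $t$ and $t+1$ maps the event $\tau[t]=\sigma[t]$ injectively into its complement, and changes the cost by at most $n$. Hence $d_\sigma(t)\ge\varphi^n/2$. By (3), $\mathrm{OPT}\ge(m-1)\varphi^n/2$, so the price is at most $m\varphi^{-n}$.

*Construction.* Adding a vote together with its reverse changes no margin, so we may assume $n\in\{3,4\}$. In the profile of Lemma 4, replace each candidate of size $s$ by a block of $sN$ candidates, ordered identically in all votes. Then $m=15N$ or $m=8N$, and padding handles other values of $m$. The block versions of $PR$ and $RP$ have a common cost $c_0$.

Let $\ell=\lfloor N^{1/3}\rfloor$. We make two changes, each in the $g$ votes provided by property 3.

- Interleave the last $\ell$ candidates of $P$ alternately with the first $\ell$ of $R$, starting with one from $P$. This reverses $\binom\ell2$ pairs.
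- Move the first candidate of $P$ above the last $\binom\ell2-1$ candidates of $R$.

Each affected margin changes from $g$ to $-g$. Let $\sigma$ be $PR$ with the first change applied, and let $\pi$ be $RP$ with the second. Each of the two now also satisfies the arcs reversed by the other change, so
$$\mathrm{cost}(\pi)=c_0-g\tbinom\ell2,\qquad\mathrm{cost}(\sigma)=\mathrm{cost}(\pi)+g.$$

*Two peaks.* For a ranking $\tau$, let $I$ be its number of inversions within blocks. Count the pairs from different blocks on which it differs from $PR$, and likewise from $RP$, and let $X$ be the smaller count. We claim that
$$\mathrm{cost}(\tau)\ge c_0+nI+cX-O(\ell^2).\tag{10}$$

The two changes affect any cost by $O(\ell^2)$, so consider the profile before them. Pick a uniformly random representative from each block, and let $\xi$ be their order in $\tau$. The cost of $\tau$ between blocks is $N^2$ times the expected sized cost of $\xi$. It is thus at least $c_0+N^2\eta$, where $\eta$ is the probability that $\xi\notin\{PR,RP\}$.

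Now resample the representatives one at a time. Moving a single candidate cannot turn $PR$ into $RP$, so a union bound over the intermediate orders gives $\Pr(\xi=PR)\Pr(\xi=RP)\le5\eta$. If $\eta\le\frac12$, the larger factor is at least $\frac14$, so the smaller is at most $20\eta$. In any case the larger is at least $1-21\eta$. Hence $X\le21\eta\binom m2$, which proves (10).

Call $\tau$ *far* if $X\ge N$. Otherwise call it *near* $\sigma$ or *near* $\pi$, according to whether $PR$ or $RP$ attains $X$. A near ranking inverts no pair from non-adjacent blocks, since every candidate of an intermediate block would then be inverted with one of the two. By property 2, the cost of a ranking near $\sigma$ therefore exceeds that of $\sigma$ by exactly $n$ for each pair within a block, and $g$ for each other pair, on which the two differ. The same holds for $\pi$. Together with (10), this shows that $\pi$ is the unique Kemeny ranking for large $N$.

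*The masses.* Give $\tau$ the weight $\varphi^{\mathrm{cost}(\tau)-\mathrm{cost}(\sigma)}$, and let $Y=(1-\varphi^n)^{-m}$. A ranking consists of internal orders and an interleaving of the blocks. The generating function of interleavings by inversions is $M_m(z)/\prod_iM_{m_i}(z)$, where the $m_i$ are the block lengths. By (4), it is at most $\gamma(z)^{-6}$. So for every fixed $z<1$,
$$\sum_\tau\varphi^{nI}z^X=O(Y).\tag{11}$$

For far rankings we have $cX\ge cN/2+cX/2$, so by (10) and (11) their total weight is at most $Ye^{-\Omega(N)}$. Rankings near $\pi$ have total weight $O(mY)$. To see this, delete the moved candidate, which has $m$ possible positions, and bound the remaining sum as in (11).

For rankings near $\sigma$, cut $\sigma$ into at most seven segments: the $2\ell$ interleaved candidates, and what remains of each block. Consider the rankings that only permute candidates within segments. These are near $\sigma$. If every inversion cost $n$, their total weight would be $\Omega(Y)$ by (4), and each consecutive pair of a segment would be inverted with probability $\varphi^n/(1+\varphi^n)$. In fact no inversion costs more than $n$, and the $2\ell-1$ consecutive interleaved pairs cost only $n-2$. By Jensen's inequality, the total weight is at least $Ye^{\Omega(\ell)}$.

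The truth is therefore near $\sigma$ with probability $1-o(m^{-2})$. Moreover, rankings near $\sigma$ with $K(\sigma,\tau)\ge Cm$ have total weight at most $\varphi^{Cm/2}M_m(\sqrt\varphi)$, which is below $e^{-m}$ for large $C$. Hence $\mathrm{err}(\sigma)=O(m)$, whereas $\mathrm{err}(\pi)\ge K(\pi,\sigma)-\mathrm{err}(\sigma)=\Omega(m^2)$. □

### 4.2 Many Agents

With many votes, OPT can be arbitrarily small. The next lemma shows that Kemeny's rule is nevertheless safe when this happens.

**LEMMA 5.** *The price of any profile is at most $1+2e^{8\,\mathrm{OPT}}$.*

PROOF. Let $\sigma$ be optimal and write $E=\mathrm{OPT}$. Say that $t$ is a *cut* if $\tau[t]=\sigma[t]$, and let $\epsilon_t$ be the probability that it is not. By (3), $\sum_t\epsilon_t\le E$. Let $0=t_0<\dots<t_r=m$ be the positions with $\epsilon_t\le\frac14$. Then $m-r\le4E$.

Given a cut, the orders above and below it are independent, by (1). So the event $\mathcal C$ that all $t_j$ are cuts satisfies
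$$\Pr(\mathcal C)=\prod_j\Pr(t_j\text{ is a cut}\mid t_{j-1}\text{ is a cut})\ge\prod_j\big(1-\tfrac43\epsilon_{t_j}\big)\ge e^{-2E}.$$

Given $\mathcal C$, the order between $t_{j-1}$ and $t_j$ has the same law as when we condition on these two cuts only. The latter event has probability at least $\frac12$. Summing over segments gives $\mathbb E[K(\sigma,\tau)\mid\mathcal C]\le2E$. The rankings in $\mathcal C$ within distance $4E$ of $\sigma$ thus have total probability at least $\frac12e^{-2E}$.

A ranking is determined by recording, for each candidate, how many of its predecessors in $\sigma$ it overtakes. For the rankings above, these numbers sum to at most $4E$ and vanish for the first candidate of each segment. There are therefore at most $\binom{m-r+\lfloor4E\rfloor}{m-r}\le2^{8E}$ of them.

It follows that a most likely ranking $\pi$ has probability at least $\frac12e^{-2E}2^{-8E}\ge\frac12e^{-8E}$. Since $\Pr(\tau=\pi)K(\sigma,\pi)\le E$, we obtain $\mathrm{err}(\pi)\le E+K(\sigma,\pi)\le E(1+2e^{8E})$. □

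**THEOREM 4.** *For fixed $p$, the worst-case price over all profiles is $\Theta(m^2/\log m)$. Moreover, there are profiles of complete votes with $\mathrm{OPT}=O(\log m)$ whose unique Kemeny ranking has error $(1-o(1))\binom m2$.*

PROOF. If $\mathrm{OPT}\le\frac18\ln m$, Lemma 5 bounds the price by $1+2m$. Otherwise the price is at most $\binom m2/\mathrm{OPT}\le4m^2/\ln m$.

For the lower bound, we represent an arc $a\to b$ by two complete votes that agree only on $a\succ b$, following McGarvey [15]. Violating the arc adds 2 to the cost. We impose two kinds of constraint. The constraint $a\succ b$ is a single arc. The constraint $[a,b,c]$ requires the three candidates to appear in a rotation of $abc$. It consists of the arcs $a\to b\to c\to a$, of which a ranking violates one if the constraint holds and two otherwise. If the constraints can all be met, repeating them often enough puts all but an arbitrarily small part of the posterior on the rankings that meet them.

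Choose $\ell\in\{\lceil2\log_2m\rceil,\lceil2\log_2m\rceil+1\}$ and $N$ with $m=2N-1+\ell$. Arrange $2N-1$ candidates on a path
$$v_1,v_2,\dots,v_{2N-1}=a_1,b_1,a_2,\dots,b_{N-1},a_N.$$
For each edge of the path, with ends $a$ and $b$ from the two families, impose $a\succ b$. Also impose $[a,b,v]$ for every $v$ at path distance at least two from both ends, so that $v$ does not lie between them.

These constraints force all pairs $(v_i,v_j)$ with $j\ge i+2$ to be ordered in the same direction, because any two such pairs are linked by changing one index at a time. Exactly two orders remain:
$$\sigma=a_1\,a_2\,b_1\,a_3\,b_2\cdots a_N\,b_{N-1},\qquad\pi=a_N\,a_{N-1}\,b_{N-1}\,a_{N-2}\,b_{N-2}\cdots a_1\,b_1.$$
They agree only on the $2N-2$ edges of the path.

For $i=2,\dots,\ell+1$, add a candidate $z_i$ with the constraints $[a_i,z_i,a_{i+1}]$ and $[b_{i+2},z_i,a_{i+1}]$. In $\sigma$, the first constraint leaves two slots, on either side of $b_{i-1}$, and both meet the second. In $\pi$, the second constraint leaves one slot, between $b_{i+2}$ and $a_{i+1}$, and it meets the first. Different $z_i$ use different slots. So $\sigma$ has $2^\ell$ feasible extensions, all within distance $\ell$ of each other, while $\pi$ has a single one, $\pi^+$.

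Finally, add the arc $a_2\to a_1$ once. With enough repetitions of the constraints, $\pi^+$ is the unique Kemeny ranking and the infeasible rankings have total probability at most $m^{-2}$. The probability of $\pi^+$ is at most $\varphi^{-2}2^{-\ell}=O(m^{-2})$. Every feasible extension of $\sigma$ therefore has error at most $\ell+O(1)$, whereas
$$\mathrm{err}(\pi^+)\ge(1-O(m^{-2}))\Big(\tbinom{2N-1}2-(2N-2)\Big)=(1-o(1))\tbinom m2.\qquad\square$$

## 5. RELATED WORK

Young [17] observed that the candidate most likely to be best need not head the most likely ranking, and Procaccia et al. [16] extended this view to sets of winners. Azari Soufiani et al. [2] placed such objectives in a decision-theoretic framework and showed that the Bayesian winner can differ from the majority winner. Hughes et al. [13] compute Bayesian decisions by sampling. Closest to our question is [4], from which we take the model and the objective. These papers establish that the objectives differ, but we know of no earlier non-trivial bound on the ratio of the errors.

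George and Dimitrakakis [10] note that nearby preference matrices can have opposite Kemeny rankings. Such instability does not by itself give a large price, since a posterior split evenly between two distant rankings makes every answer poor. Braverman and Mossel [3] show that a most likely ranking is close to the truth with high probability when the votes are drawn from the model. Our upper bounds instead hold for each profile.

Without noise, the posterior is uniform on the linear extensions of a partial order. Here Aires and Kahn [1] prove that if some element is incomparable to many others, then some position has large variance. Their argument also splits the order into a lower and an upper part and tracks changes of slope. Theorem 1 concerns total error, has a tight rate, and allows noise. Its proof covers the noiseless case with $\delta=0$, as does Lemma 3 in the limit $\zeta\to0$. Thus the linear extension diameter of Felsner and Reuter [7] is at most $O(m^{2/3})$ times the average distance between two linear extensions, and this is tight.

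Several of our ingredients have precedents. Projections to binary words and independence across cuts are standard for biased permutations; see Gheissari et al. [11]. Cube-root fluctuations are known for Brownian motion above a curved barrier [8] and for random walks pressed against a wall [12], and these results suggested Lemma 3. The proof of Theorem 1 ends with the covering argument of the Hardy–Littlewood maximal inequality. The path in Theorem 4 uses Gallai's forcing relation for transitive orientations [9].

## 6. CONCLUSIONS

We have determined how much can be lost by maximising likelihood when the aim is to minimise error. With complete votes and fixed noise, the worst-case factor is 1 for one agent, $\Theta(m^{2/3})$ for two, $\Theta(m)$ for any larger fixed number, and $\Theta(m^2/\log m)$ in general. An acyclic majority relation limits the factor to $O(m^{2/3})$. If, in addition, every margin multiplied by the log-odds is bounded away from zero, Kemeny's rule is a constant-factor approximation.

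These are worst-case results, and we have not optimised the constants, so they do not predict the gap in small or typical elections. The joint dependence on $m$ and $n$ also remains open. The upper bound $m\varphi^{-n}$ shows that $\Omega(\log m)$ votes are needed to reach the largest price, and it would be interesting to know whether this many suffice.
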